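**Research Article**

Claude

*Autonomous unpublished manuscript*

# Strong Convergence of Forward-Backward Methods under a Fixed Relative Error: The Critical Variation Exponent

Let $A$ be cocoercive and $B$ maximal monotone on a real Hilbert space $H$, and suppose that $A+B$ has a zero. The viscosity forward-backward method is known to converge strongly when its errors, measured relative to the residual, tend to zero fast enough. We study what arbitrary deterministic algorithms can guarantee when the relative error is only bounded by a known constant $\eta\in(0,1)$. Put $p(\eta)=\pi/\arccos\eta$. (i) For every $p>p(\eta)$, some algorithm always converges strongly to a zero along a sequence of finite $p$-variation. (ii) If $H$ is infinite dimensional, no algorithm does so for $p<p(\eta)$, even on convex quadratic problems, and no linear method with predetermined coefficients guarantees even weak convergence to a zero. (iii) Strong convergence to the particular zero selected by the viscosity method can be guaranteed if and only if $H$ is separable. Our algorithms use exhaustive search, and we do not bound their cost. The case $p=p(\eta)$ is left open.

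## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is $\beta$-cocoercive, and $B$ is maximal monotone. We are concerned with the inclusion

$$0\in Ax+Bx, \tag{1}$$

whose solution set $S$ is assumed to be nonempty. For a step size $r\in(0,\beta]$, the solutions are the zeros of the residual

$$G:=I-(I+rB)^{-1}(I-rA) \tag{2}$$

of the forward-backward method [1]. To obtain strong convergence, Boikanyo [2] studied a viscosity scheme which, for a constant step size, reads

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)x_n-\delta_nGx_n+e_n,\qquad \|e_n\|\le\eta_n\|Gx_n\|. \tag{3}$$

Here $f$ is a $\kappa$-contraction with $\kappa<1/2$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $(\delta_n)$ stays in a compact subset of $(0,3/2)$. He proved strong convergence to the fixed point of $P_Sf$ when $\sum\eta_n^2<\infty$ or $\eta_n^2/\alpha_n\to0$. Criteria of this kind go back to Rockafellar [3], Han and He [4], and Tian and Wang [5]. All of them force $\eta_n\to0$.

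Scheme (3) sees the problem only through the vectors $v_n=Gx_n-e_n/\delta_n$. A tolerance that does not vanish therefore leads to the condition

$$\|v_n-Gx_n\|\le\eta\|Gx_n\|,\qquad n=0,1,\dots \tag{4}$$

If $\eta\ge1$, then $v_n=0$ is always allowed and nothing can be learned.

Solodov and Svaiter [6] showed that a constant tolerance can make the proximal point algorithm diverge. They restored convergence, and in [7] strong convergence, by projection steps. Those steps use pairs lying *exactly* in the graph of the operator, which (4) does not supply. For gradient methods under (4), Vernimmen and Glineur [8] analyzed worst-case rates, and Vasin and Gasnikov [9] proved lower bounds on the number of evaluations, with an exponent depending on $\arcsin\eta$. Approximate solutions under nonvanishing absolute errors are treated in [10, 11].

This leaves the question of whether strong convergence is possible at all under (4), and how regular it can be. In infinite dimensions, strong convergence has no uniform rate even with exact data. A standard substitute is to bound the variation or the number of jumps of the sequence [12, 13]; related bounds for viscosity methods are given in [14]. With exact data, Browder's approximating curve has finite 2-variation, by an inequality of Halpern [15].

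We show that under (4) the exponent 2 is replaced by

$$p(\eta):=\frac{\pi}{\arccos\eta}. \tag{5}$$

Theorem 6 is the lower bound, for all deterministic algorithms in infinite dimensions. Theorem 7 attains every larger exponent. Theorems 9 and 11 examine two further features of (3), namely its predetermined coefficients and its prescribed limit.

Several ideas are borrowed. The lower bound uses Babenko's conditional bases [16] and the Helson–Szegő angle estimate [17]. The link between basis constants and $\ell^p$ estimates is due to Gurariĭ and Gurariĭ [18]; see also Nikolski [19]. The Fourier estimate in Lemma 3 is a special case of Kato's inequality for fractional powers [20]. Keeping a guess until it is refuted comes from limiting recursion [21], and the nesting of guesses was suggested by the selection theorem of Jayne and Rogers [22].

## 2. Preliminary Results

Fix $\eta\in(0,1)$ and put $K=(1-\eta^2)^{-1/2}$. After a translation, the starting point is $x_0=0$.

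An *algorithm* chooses, at each time $n\ge1$, a *query* $x_n\in H$ and an *output* $w_n\in H$ as arbitrary functions of the previous *answers* $v_0,\dots,v_{n-1}$. We set $w_0=0$. These functions may depend on $H,\beta,r,\eta$, but not on $A$ or $B$. A *run* on a given problem is any resulting sequence in which all answers satisfy (4). An algorithm is *linear* if

$$x_n=-\sum_{k<n}h_{nk}v_k,\qquad w_n=-\sum_{k<n}h'_{nk}v_k \tag{6}$$

with real coefficients fixed in advance. For $p\ge1$, the *$p$-variation* of $w=(w_n)$ is the seminorm

$$\operatorname{Var}_p(w)=\sup_{n_0<n_1<\cdots}\Big(\sum_{j\ge1}\|w_{n_j}-w_{n_{j-1}}\|^p\Big)^{1/p}.$$

We call (1) a *quadratic problem* if $B=0$ and $Ax=\beta^{-1}M(x-z)$, where $M$ is self-adjoint and $0\le M\le I$. The step size then only multiplies $G$ by a known factor. Since (4) is homogeneous, we take $Gx=M(x-z)$ in all negative results. For the same reason, those results also cover varying step sizes.

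The map $I-G$ is nonexpansive [2, Lemmas 1 and 2], which is equivalent to

$$2\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2. \tag{7}$$

Thus $G$ is monotone and 2-Lipschitz, and $S$ is closed and convex.

We use two facts about a nonexpansive self-map $T$ of a Hilbert space. By demiclosedness [23], if $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$. By Browder's theorem [24], if $\operatorname{Fix}T\ne\emptyset$, then the solution of $y_t=tu+(1-t)Ty_t$ converges strongly to $P_{\operatorname{Fix}T}u$ as $t\downarrow0$.

Our first two lemmas describe what the answers reveal about $S$.

**Lemma 1.** *Let $V$ be a closed subspace of a Hilbert space $\mathcal H$, and let $z\in\mathcal H$. Suppose that $F:V\to\mathcal H$ satisfies (7) on $V$, with $F$ in place of $G$, and that*

$$\operatorname{dist}(Fx,V)\le\eta\|Fx\|,\qquad\langle Fx,x-z\rangle\ge0\qquad(x\in V).$$

*Then $Z=F^{-1}(0)$ is nonempty, closed, and convex. For $u\in V$ and $y=P_Zu$,*

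$$\langle u-y,z-y\rangle\le\eta\|u-y\|\,\|z-y\|. \tag{8}$$

*Proof.* The map $T=I-P_VF$ is nonexpansive on $V$. Since $\|Fx\|\le K\|P_VFx\|$, its fixed point set is $Z$. For $0<t<1$, let $y_t=tu+(1-t)Ty_t$, that is,

$$t(u-y_t)=(1-t)P_VFy_t.$$

We claim that (8) holds with $y_t$ in place of $y$. This is trivial if $y_t=u$ or $y_t=z$. Otherwise, $Fy_t$ makes an angle of at most $\arcsin\eta$ with $u-y_t$ and an angle of at least $\pi/2$ with $z-y_t$. The triangle inequality for angles proves the claim.

Consequently,

$$\|u-z\|^2\ge\|u-y_t\|^2-2\eta\|u-y_t\|\|z-y_t\|+\|z-y_t\|^2\ge(1-\eta^2)\|u-y_t\|^2. \tag{9}$$

So $(y_t)$ is bounded, and $y_t-Ty_t\to0$ as $t\downarrow0$. Demiclosedness gives $Z\ne\emptyset$. Browder's theorem then gives $y_t\to y$, and (8) follows. $\square$

Given a run and $n\ge1$, let $Z_n$ be the set of $z\in H$ for which there are $g_0,\dots,g_{n-1}\in H$ such that, for all $k,l<n$,

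$$\begin{gathered}\|v_k-g_k\|\le\eta\|g_k\|,\qquad \langle g_k,x_k-z\rangle\ge-1/n,\\ 2\langle g_k-g_l,x_k-x_l\rangle\ge\|g_k-g_l\|^2.\end{gathered} \tag{10}$$

The set $Z_n$ is determined by the data available at time $n$. In the analysis we also use the convex set

$$C_n=\{z:\langle Gx_k,x_k-z\rangle\ge-1/n\text{ for all }k<n\}.$$

Both families decrease with $n$, and $S\subset C_n\subset Z_n$.

**Lemma 2.** *Suppose that the queries of a run form a dense subset of a closed subspace $V$ that contains all the answers. Then $S\cap V\ne\emptyset$. Let $u\in V$, $y=P_{S\cap V}u$, and $R,\varepsilon>0$. For all large $n$,*

$$\langle u-y,z-y\rangle\le\eta\|u-y\|\|z-y\|+\varepsilon\qquad(z\in Z_n,\ \|z\|\le R). \tag{11}$$

*Moreover,*

$$\operatorname{dist}(u,S)\le\|u-y\|\le K\lim_n\operatorname{dist}(u,Z_n)\le K\operatorname{dist}(u,S). \tag{12}$$

*Proof.* By (4) and continuity, $\operatorname{dist}(Gx,V)\le\eta\|Gx\|$ on $V$. Lemma 1, with $F=G|_V$ and any $z\in S$, gives $S\cap V\neq\emptyset$.

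Suppose that (11) fails for points $z_i\in Z_{n_i}$ with $n_i\to\infty$ and $\|z_i\|\le R$. Let $g_k^i$ be the corresponding vectors in (10), and set $g_k^i=0$ for $k\ge n_i$. Then $\|g_k^i\|\le\|v_k\|/(1-\eta)$.

Let $\mathcal H$ be the ultrapower of $H$ along a free ultrafilter on $\mathbb N$. It is a Hilbert space that contains $H$ as the classes of constant sequences. Let $z,g_k\in\mathcal H$ be the classes of $(z_i)_i$ and $(g_k^i)_i$. They satisfy (10) for all $k,l$, with $0$ in place of $-1/n$. Hence $x_k\mapsto g_k$ is well defined and 2-Lipschitz. Its continuous extension $F:V\to\mathcal H$ satisfies the hypotheses of Lemma 1.

Both $\|Fx_k\|$ and $\|Gx_k\|$ lie between $\|v_k\|/(1+\eta)$ and $\|v_k\|/(1-\eta)$. By density, $F^{-1}(0)=S\cap V$. Thus (8) holds for $u,y,z$. Passing to the limit in the failure of (11) contradicts (8), so (11) is proved.

Only the middle inequality of (12) remains. Take $R>\|u\|+\operatorname{dist}(u,S)$. The computation in (9), applied to (11), gives $\operatorname{dist}(u,Z_n)^2\ge(1-\eta^2)\|u-y\|^2-2\varepsilon$ for large $n$. Now let $\varepsilon\downarrow0$. $\square$

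Inequality (8) is a distorted form of the characterization of a projection. The next lemma chooses moving anchors that withstand this distortion. For $0<\theta<1/2$, write

$$1-(1-\zeta)^\theta=\sum_{k\ge1}\omega_k\zeta^k.$$

The $\omega_k$ are positive and sum to 1. Their tails satisfy

$$t_j:=\sum_{k\ge j}\omega_k=\prod_{i=1}^{j-1}\Big(1-\frac\theta i\Big)\le j^{-\theta}.$$

Given $c,y_1,y_2,\ldots\in H$, define the convex combinations

$$u_j=t_jc+\sum_{k=1}^{j-1}\omega_ky_{j-k},\qquad j\ge1. \tag{13}$$

**Lemma 3.** *Let $0<\theta<1/p(\eta)$ and $\mu=(\cos\pi\theta-\eta)/2>0$. Let $c,z,y_1,\dots,y_N\in H$. Suppose that, for $1\le j\le N$ and all $z'\in\operatorname{conv}\{y_{j+1},\dots,y_N,z\}$,*

$$\langle u_j-y_j,z'-y_j\rangle\le\eta\|u_j-y_j\|\|z'-y_j\|+\mu\|u_j-y_j\|^2. \tag{14}$$

*Then, with $\Gamma=3/(\mu\sqrt{1-2\theta})$,*

$$\min_{1\le j\le N}\|u_j-y_j\|\le \Gamma N^{-\theta}\|c-z\|.$$

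*Proof.* Translate so that $z=0$, and set $y_j=0$ for integers $j\notin[1,N]$. For $j\in\mathbb Z$, put

$$X_j=y_j-\sum_{k\ge1}\omega_ky_{j-k},\qquad Y_j=y_j-\sum_{k\ge1}\omega_ky_{j+k}.$$

These sequences arise from $(y_j)$ through the Fourier multipliers $(1-\zeta)^\theta$ and $(1-\bar\zeta)^\theta$ on the unit circle. They therefore have the same norm $E$ in $\ell^2(\mathbb Z;H)$. Also, $X_j=0$ for $j\le0$ and $Y_j=0$ for $j>N$. Since $|\arg(1-\zeta)^{2\theta}|\le\pi\theta$, Parseval's identity gives

$$\sum_{j=1}^N\langle X_j,Y_j\rangle=\sum_{j\in\mathbb Z}\langle X_j,Y_j\rangle\ge E^2\cos\pi\theta=(\eta+2\mu)E^2. \tag{15}$$

Put $b=\|c\|(\sum_{j=1}^Nt_j^2)^{1/2}$ and $D=E+b$. For $1\le j\le N$ we have $y_j-u_j=X_j-t_jc$, so

$$\sum_{j=1}^N\|y_j-u_j\|^2\le D^2.$$

The point $z'=y_j-Y_j$ is allowed in (14). Summing over $j$, and using (15) and the Cauchy–Schwarz inequality, we obtain

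$$(\eta+2\mu)E^2-bE\le\eta DE+\mu D^2\le(\eta+\mu)D^2.$$

Since $E=D-b$ and $\eta+2\mu\le1$, the left side is at least $(\eta+2\mu)D^2-3bD$. Hence $D\le3b/\mu$. The result follows from $b^2\le\|c\|^2N^{1-2\theta}/(1-2\theta)$. $\square$

The negative results use two classical lemmas. We identify real $\ell^2$ with the functions in the Hardy space of the disc that have real Taylor coefficients. Let $W_j$ be the subspace of polynomials of degree at most $j$. We include the proof of the first lemma because its constant matters.

**Lemma 4** (see [16, 17]). *Let $0<s<1/2$ and $E_j=(1-\zeta)^sW_j$. Then*

$$\begin{aligned}\operatorname{dist}(v,W_j)&\le\sin(\pi s)\|v\|&&(v\in E_j),\\ \operatorname{dist}(w,E_j)&\le\sin(\pi s)\|w\|&&(w\in W_j),\end{aligned}$$

*and $\bigcup_jE_j$ is dense in $\ell^2$.*

*Proof.* On the unit circle, let $\chi=(1-\zeta)^s/(1-\bar\zeta)^s$. Then $|\chi|=1$ and $|\arg\chi|\le\pi s$, so $|1-\chi\cos\pi s|\le\sin\pi s$.

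Let $v=(1-\zeta)^sq$ with $q\in W_j$, and let $h\perp W_j$. The function $h\bar v\chi=h\bar q(1-\zeta)^s$ has only positive frequencies, so its mean is zero. With normalized arc length,

$$|\langle h,v\rangle|=\Big|\int h\bar v\,(1-\chi\cos\pi s)\Big|\le\sin(\pi s)\|h\|\|v\|.$$

This proves the first inequality.

It follows that $P_{W_j}:E_j\to W_j$ is injective, and hence onto. Each nonzero $w\in W_j$ makes an angle of at most $\pi s$ with its preimage, which proves the second inequality. Finally, if $h$ is orthogonal to every $E_j$, then

$$\cos(\pi s)\|P_{W_j}h\|\le\|P_{E_j}(P_{W_j}h-h)\|\to0,$$

so $h=0$. $\square$

**Lemma 5** (see Schur [25]). *Let $(c^{(n)})$ be a sequence in $\ell^1$. If $\sum_kc_k^{(n)}\sigma_k$ has a finite limit as $n\to\infty$ for every $\sigma\in\ell^\infty$, then $(c^{(n)})$ converges in the norm of $\ell^1$.*

## 3. Main Results

We begin with the lower bound. The errors are used to present the filtration $(W_j)$ of a diagonal problem as the filtration $(E_j)$. The algorithm is then forced to pass near the partial sums of a conditional basis expansion of the solution.

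**Theorem 6.** *Let $H$ be infinite dimensional, $0<\eta<1$, and $1\le p<p(\eta)$. There is $c=c(\eta,p)>0$ such that every algorithm has a run, on a quadratic problem with $\operatorname{dist}(x_0,S)\le1$, for which at least one of the following holds:*

(a) *no weak cluster point of $(w_n)$ belongs to $S$;*

(b) *there are $n_0<n_1<\cdots$ with $\|w_{n_j}-w_{n_{j-1}}\|\ge c\,j^{-1/p}$ for all $j\ge1$, and hence $\operatorname{Var}_p(w)=\infty$.*

*Proof.* Since $p(\eta)>2$ and the assertion becomes stronger as $p$ increases, assume that $p\ge2$. By (5), we can choose $s$ with

$$\frac12-\frac1p<s<\frac{\arcsin\eta}{\pi}.$$

Put $\tau=(\eta-\sin\pi s)/3>0$.

*Step 1. The points to be visited.* Define

$$\sum_{j\ge0}\nu_j\zeta^j=\sigma(1-\zeta)^{1/p-1},\qquad z=\sigma(1-\zeta)^{s+1/p-1},\qquad y_j=(1-\zeta)^s\sum_{i\le j}\nu_i\zeta^i.$$

We have $z\in\ell^2$ because $s+1/p-1>-1/2$. Choose $\sigma>0$ so that $\|z\|=\frac12\cos\pi s$.

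The Taylor coefficients of $z$ and $y_j$ agree up to degree $j$. By Lemma 4, $y_j$ is the only point of $E_j$ with $y_j-z\perp W_j$, and $\|y_j\|\le1/2$. The numbers $\nu_j$ are positive and decreasing. Using $1-1/(pi)\ge(1-1/i)^{1/p}$ for $i\ge2$, we get

$$\|y_j-y_{j-1}\|\ge\nu_j=\sigma\prod_{i=1}^j\Big(1-\frac1{pi}\Big)\ge\frac\sigma2\,j^{-1/p}\qquad(j\ge1). \tag{16}$$

*Step 2. The problems.* Let $H_0\subset H$ be a separable, infinite dimensional, closed subspace, with a countable dense subset $Q$. All our answers will lie in $Q$. The set of queries that the algorithm can make after such answers is countable. We may therefore fix a unit vector $a\in H_0$ and $\xi\in(0,1/2)$ so that

$$\ell(x):=\langle x,a\rangle-\xi\ne0$$

at every such query.

Let $(b_i)_{i\ge0}$ be an orthonormal basis of $\ell^2$ with $E_j=\operatorname{span}\{b_0,\dots,b_j\}$. We shall choose orthonormal vectors $a_0,a_1,\ldots\in H_0\cap a^\perp$ and numbers $\lambda_i\in(0,1]$. For $0\le j\le\infty$, define $U_j:\ell^2\to H$ by

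$$U_jh=\sum_{i\le j}\langle h,b_i\rangle a_i.$$

Let $\Lambda_j$ multiply the $i$th Taylor coefficient by $\lambda_i$ if $i\le j$, and by zero otherwise. Set

$$G_jx=\ell(x)a+U_j\Lambda_j(U_j^*x-z). \tag{17}$$

The linear part of $G_j$ is self-adjoint and lies between $0$ and $I$. For finite $j$, Lemma 4 shows that $U_j$ is injective on $W_j$. Since $U_j^*x\in E_j$, it follows that

$$G_jx=0\iff\ell(x)=0\ \text{ and }\ U_j^*x=y_j. \tag{18}$$

Thus $\xi a+U_jy_j$ is a zero of $G_j$. Also, $\xi a+U_\infty z$ is a zero of $G_\infty$. Each of these operators therefore defines a quadratic problem with a solution in the unit ball.

*Step 3. The answers.* Put $n_{-1}=0$ and proceed in stages $j=0,1,\dots$. Stage $j$ begins at time $n_{j-1}$.

Choose a unit vector $a_j\in H_0$ orthogonal to $a$, to the earlier $a_i$, and to all $x_n,w_n$ with $n\le n_{j-1}$. Choose $\lambda_j\in(0,1]$ so that

$$\lambda_j(\|x_n\|+1)\le\tau|\ell(x_n)|\qquad(n<n_{j-1}). \tag{19}$$

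During the stage, answer each query $x$ by some $v\in Q$ with $\|v-G_jx\|\le\tau\|G_jx\|$. This is possible because $G_jx\in H_0\setminus\{0\}$. End the stage at the first time $n_j>n_{j-1}$ with

$$\|U_j^*w_{n_j}-y_j\|<\nu_{j+1}/4. \tag{20}$$

The query $x_{n_j}$ is answered in the next stage.

We claim that an answer $v$ given to $x$ in stage $j$ satisfies (4) for $G_m$ whenever $m\ge j$ and stage $m$ is reached. If all stages end, the claim includes $m=\infty$.

Since $a_i\perp x$ for $i>j$, we have $h:=U_j^*x-z=U_m^*x-z$. Put

$$g=\ell(x)a+U_m\Lambda_jh.$$

The vector $g-G_jx=(U_m-U_j)\Lambda_jh$ is orthogonal to $G_jx$. As $\Lambda_jh\in W_j$, Lemma 4 gives

$$\|g-G_jx\|\le\operatorname{dist}(\Lambda_jh,E_j)\le\tan(\pi s)\|U_j\Lambda_jh\|\le\tan(\pi s)\|G_jx\|.$$

Hence $\|g-G_jx\|\le\sin(\pi s)\|g\|$ and $\|G_jx\|\le\|g\|$. Since $\|h\|\le\|x\|+1$, condition (19) in the later stages yields

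$$\|G_mx-g\|\le\|(\Lambda_m-\Lambda_j)h\|\le\tau|\ell(x)|\le\tau\|g\|.$$

Together these estimates prove the claim:

$$\|v-G_mx\|\le(\sin\pi s+2\tau)\|g\|=(\eta-\tau)\|g\|\le\eta(1-\tau)\|g\|\le\eta\|G_mx\|.$$

*Case 1. Some stage $j$ never ends.* We have constructed a run for $G_j$. Its outputs eventually avoid the weakly open set $\{x:\|U_j^*x-y_j\|<\nu_{j+1}/4\}$. By (18), this set contains all zeros of $G_j$, so (a) holds.

*Case 2. Every stage ends.* We have constructed a run for $G_\infty$. The choice of the $a_i$ gives $U_\infty^*w_{n_j}=U_j^*w_{n_j}$. Since $\|U_\infty^*\|=1$, (16) and (20) imply

$$\|w_{n_j}-w_{n_{j-1}}\|\ge\nu_j-\frac{\nu_{j+1}}4-\frac{\nu_j}4\ge\frac\sigma4\,j^{-1/p}.$$

Thus (b) holds with $c=\sigma/4$. $\square$

The exponent in Theorem 6 cannot be increased, even if all problems of the form (1) are allowed.

**Theorem 7.** *Let $H$ be any real Hilbert space, $0<\eta<1$, and $p>p(\eta)$. There are an algorithm and a constant $C=C(\eta,p)$ such that, in every run on every problem (1) with $S\neq\emptyset$, the outputs converge strongly to a point of $S$ and*

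$$\operatorname{Var}_p(w)\le C\operatorname{dist}(x_0,S). \tag{21}$$

*Proof.* Choose $\theta$ with $1/p<\theta<1/p(\eta)$, and take $\mu,\Gamma$ from Lemma 3. Fix $N$ so large that $q:=\Gamma N^{-\theta}$ satisfies

$$q(N+1)^{1/p}\le1/2. \tag{22}$$

Put $L=2K+2$.

*Step 1. The queries.* List all finitely supported rational sequences, allowing repetitions, so that the $n$th is supported in $\{0,\dots,n-1\}$. Let $x_n$ be the corresponding linear combination of $v_0,\dots,v_{n-1}$. The queries are then dense in $V=\overline{\operatorname{span}}\{v_n:n\ge0\}$, so Lemma 2 applies. It remains to choose the outputs.

*Step 2. Improving an approximation by the factor $q$.* A *tracker* with center $c\in V$ and radius $\rho>0$ accepts at most $N$ points $y_1,y_2,\dots$, and at most one at each time. After $j-1$ acceptances, its *guess* is the point $u_j$ of (13). In particular, its first guess is $c$.

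If $j\le N$, then at time $n$ it accepts as $y_j$ the first query $x_l$, $l<n$, that passes the following tests, if there is one:

(i) $\|x_l-c\|\le L^j\rho$ and $\|x_l-u_j\|>q\rho$;

(ii) if $j>1$ and $y_{j-1}$ was accepted at time $m$, then $\|v_l\|\,\|x_k-x_l\|\le(1-\eta)/m$ for all $k<m$;

(iii) inequality (14) holds with $y_j=x_l$ for all $z'\in Z_n$ with $\|z'-c\|\le L^N\rho$.

These tests depend only on the available data. By (i), every guess lies in $V$ and satisfies

$$\|u_j-c\|\le L^{j-1}\rho\le L^N\rho. \tag{23}$$

We claim that *if $\operatorname{dist}(c,S)\le\rho$ and the tracker operates at all sufficiently large times, then its final guess is within $q\rho$ of $S$.*

First suppose that it accepts $N$ points, at times $n_1<\dots<n_N$. Let $z=P_Sc$. For $i\ge2$ and $k<n_{i-1}$, monotonicity, (4), and (ii) give

$$\langle Gx_k,x_k-y_i\rangle\ge-\|Gy_i\|\,\|x_k-y_i\|\ge-1/n_{i-1}.$$

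So $y_i\in C_{n_{i-1}}$. For each $j$, the points $y_{j+1},\dots,y_N,z$ therefore belong to the convex set

$$C_{n_j}\cap\{z':\|z'-c\|\le L^N\rho\}\subset Z_{n_j}.$$

By (iii), Lemma 3 applies. It gives $\|u_j-y_j\|\le q\rho$ for some $j$, contrary to (i).

The final guess is thus $u_j$ for some $j\le N$. Suppose that $\operatorname{dist}(u_j,S)>q\rho$, and put $y=P_{S\cap V}u_j$. Then $\|u_j-y\|>q\rho$. By (12) and (23),

$$\|y-c\|\le L^{j-1}\rho+K(L^{j-1}\rho+\rho)<L^j\rho.$$

By (11), for all large $n$ the point $y$ passes test (iii) with $\mu/2$ in place of $\mu$.

Now fix a query $x_l$ sufficiently close to $y$. It passes (i). It passes (ii) because $\|v_l\|\le2\|Gx_l\|\le4\|x_l-y\|$. It passes (iii) for all large $n$, because both sides of (14) are uniformly continuous on bounded sets and there is a margin of $\frac\mu2\|u_j-y\|^2$. The tracker must therefore accept another point. This contradiction proves the claim.

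*Step 3. Nesting the trackers.* A *tower of radius $\rho$* has one tracker at each level $k=0,1,\dots$, with radius $q^k\rho$. Level $0$ has center $0$. The center of level $k+1$ is the current guess of level $k$.

At time $n$, the lowest level $k\le n$ that can accept a point does so. All higher levels are then restarted, with the new guess as their center. If no level can accept a point, nothing changes. The output is the guess of level $n$.

Let $\Delta_k(n)$ be the guess minus the center at level $k$ and time $n$. The output is the finite sum $\sum_k\Delta_k(n)$, and (23) gives $\|\Delta_k(n)\|\le L^Nq^k\rho$.

The numbers of points currently held at levels $0,\dots,k$ form an element of $\{0,\dots,N\}^{k+1}$. This element increases lexicographically whenever one of these levels accepts a point. Hence $\Delta_k$ changes at most $(N+1)^{k+1}$ times. This count remains valid if the tower is discarded at some time and $\Delta_k$ is taken to be zero outside its lifetime. By (22), the output of the tower, extended by zero, has $p$-variation at most

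$$\sum_{k\ge0}2L^Nq^k\rho\,(N+1)^{(k+1)/p}\le4L^N(N+1)^{1/p}\rho. \tag{24}$$

Suppose now that $\rho\ge\operatorname{dist}(0,S)$ and that the tower is never discarded. Each level $k$ has a final center $c_k$ and eventually operates without interruption. Step 2 and induction give $\operatorname{dist}(c_k,S)\le q^k\rho$. For each $k$, all sufficiently late outputs lie within $L^Nq^k\rho/(1-q)$ of $c_k$. The outputs therefore form a Cauchy sequence, and its limit lies in $S$.

*Step 4. Choosing the radius.* Put $d=\operatorname{dist}(0,S)$ and $d_n=\operatorname{dist}(0,Z_n)$. By (12), $(d_n)$ is nondecreasing with limit in $[d/K,d]$.

As long as $d_n=0$, output $0$. This settles the case $d=0$. Otherwise, use a tower whose radius is the least number $2^m$, $m\in\mathbb Z$, with $2^m\ge2Kd_n$. Start a new tower whenever this number changes.

The radii used are finitely many distinct powers of 2, all below $4Kd$. Their sum is at most $8Kd$, so (24) gives (21). The last radius is at least $d$, so Step 3 gives strong convergence to a point of $S$. $\square$

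*Remark 8.* In infinite dimensions, Theorems 6 and 7 identify $p(\eta)$ as the infimum of the exponents $p$ for which convergence to a solution with finite $p$-variation can be guaranteed. For example, $p(1/2)=3$ and $p(1/\sqrt2)=4$. Finite 2-variation cannot be guaranteed for any $\eta>0$. We do not know whether the infimum is attained. The algorithm of Theorem 7 shows that the lower bound is sharp; it is not proposed for computation.

The queries in Theorem 7 are linear in the sense of (6), but the outputs are not. Some nonlinearity is unavoidable.

**Theorem 9.** *Let $H$ be infinite dimensional and $0<\eta<1$. Every linear algorithm has a run on a quadratic problem in which the outputs do not converge weakly to a solution.*

*Proof.* Suppose that (6) has no such run. Take orthonormal vectors $a,a_1,a_2,\dots$, and let $E$ be the closed span of the $a_i$. For $z\in E$, consider

$$Gx=M(x-z),\qquad Mx=\sum_{i\ge1}2^{-i}\langle x,a_i\rangle a_i.$$

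With exact answers, induction gives $Gx_k=\psi_k(M)z$, where the polynomials $\psi_k(t)=-t+O(t^2)$ do not depend on $z$.

Since $Ma=0$, errors parallel to $a$ do not change these residuals. Thus

$$v_k=\psi_k(M)z+\eta\sigma_k\|\psi_k(M)z\|\,a$$

defines a run for every choice of $\sigma_k\in[-1,1]$. In each such run,

$$\langle w_n,a\rangle=-\eta\sum_{k<n}h'_{nk}\|\psi_k(M)z\|\sigma_k$$

must converge. Set $h'_{nk}=0$ for $k\ge n$. By Lemma 5, the rows $(h'_{nk}\|\psi_k(M)z\|)_k$ converge in $\ell^1$ for every $z\in E$. No $\psi_k(M)$ vanishes identically on $E$, so the limits $h_k=\lim_nh'_{nk}$ exist, and

$$\sum_k|h_k|\,\|\psi_k(M)z\|<\infty\qquad(z\in E). \tag{25}$$

The convergence in $\ell^1$ also shows that the outputs of the exact run tend to $-\sum_kh_k\psi_k(M)z$. This limit must be $z$, the only solution in $E$. Taking $z=a_i$ gives

$$\sum_k|h_k\psi_k(2^{-i})|\ge1\qquad(i\ge1).$$

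For fixed $k$, the $k$th term tends to zero as $i\to\infty$. We can therefore choose $i_1<i_2<\cdots$ and disjoint finite sets $I_1,I_2,\dots$ such that

$$\sum_{k\in I_m}|h_k\psi_k(2^{-i_m})|\ge1/2.$$

For $z=\sum_ma_{i_m}/m$, the series in (25) is at least $\sum_m1/(2m)=\infty$, a contradiction. $\square$

*Remark 10.* Theorem 9 covers (3) with $f\equiv x_0$ and errors $e_n=\delta_n(Gx_n-v_n)$, whatever the parameters. It also covers the variants obtained by adding predetermined inertial terms or averages over arbitrarily many past iterates.

Finally, we ask whether the limit prescribed in [2, Theorems 10 and 15] can be retained.

**Theorem 11.** *Let $0<\eta<1$, and let $f:H\to H$ be a $\kappa$-contraction, $\kappa<1$, that is known to the algorithm. There is an algorithm whose outputs converge strongly to the fixed point of $P_Sf$, in every run on every problem (1) with $S\neq\emptyset$, if and only if $H$ is separable.*

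*Proof. Case 1. $H$ is not separable.* Take a unit vector $a$ and a hyperplane $\{x:\langle x,a\rangle=\xi\}$ that misses the fixed point of $f$. Run the algorithm with exact answers for

$$Gx=K^{-2}(\langle x,a\rangle-\xi)a.$$

Choose a unit vector $b$ orthogonal to $a$ and to all of the countably many queries. Put $a'=a+K\eta b$, so that $\|a'\|=K$, and let

$$G'x=K^{-2}(\langle x,a'\rangle-\xi)a'.$$

At each query, $\|Gx_n-G'x_n\|=\eta\|G'x_n\|$. The same sequence is therefore a run for both quadratic problems.

If its limit $z$ were correct for $G$, then $f(z)-z$ would be a nonzero multiple of $a$. If it were correct for $G'$, then $f(z)-z$ would be a multiple of $a'$. Both cannot hold.

*Case 2. $H$ is separable.* Query a dense sequence in $H$, so that Lemma 2 applies with $V=H$. Let $z=P_Sf(z)$ and $D(c)=\|c-f(c)\|$.

Enumerate the triples $(c,\varepsilon,\tau)$ in which $c$ belongs to the dense sequence and $\varepsilon,\tau$ are positive rationals. Call a triple *alive at time $n$* if

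(i) $K\operatorname{dist}(c,Z_n)\le\varepsilon$, and

(ii) there is no $l<n$ with $\|v_l\|<\tau$ and $\|x_l-f(c)\|<D(c)-\varepsilon$.

A triple that fails these tests also fails them at all later times.

Suppose that a triple is alive forever. By (12), $\operatorname{dist}(c,S)\le\varepsilon$. By (ii) and density, $\operatorname{dist}(f(c),S)\ge D(c)-\varepsilon$. The projection inequality gives

$$\|P_Sc-P_Sf(c)\|^2\le\|P_Sc-f(c)\|^2-\operatorname{dist}(f(c),S)^2\le4\varepsilon(D(c)+\varepsilon).$$

Since $P_Sf$ is a $\kappa$-contraction,

$$\|c-z\|\le R(c,\varepsilon):=\frac{\varepsilon+2\sqrt{\varepsilon(D(c)+\varepsilon)}}{1-\kappa}. \tag{26}$$

Conversely, fix $\varepsilon$. Every $c$ sufficiently close to $z$ satisfies $K\operatorname{dist}(c,S)\le\varepsilon$ and $\operatorname{dist}(f(c),S)>D(c)-\varepsilon$. The weakly compact set $\{x:\|x-f(c)\|\le D(c)-\varepsilon\}$ then misses $S$. By demiclosedness, $\|G\|$ is bounded away from zero on this set. In view of (4), the triple $(c,\varepsilon,\tau)$ is alive forever if $\tau$ is small. Hence there are triples that are alive forever and have arbitrarily small $R(c,\varepsilon)$.

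For $k\ge0$, let $c_{k,n}$ be the first entry of the first triple that has $R(c,\varepsilon)\le2^{-k}$ and is alive at time $n$. For fixed $k$, this triple eventually stops changing. By (26), $\|c_{k,n}-z\|\le2^{-k}$ for all large $n$.

Output $w_n=c_{k,n}$, where $k\le n$ is the largest index such that

$$\|c_{k,n}-c_{i,n}\|\le2^{1-i}\qquad(0\le i\le k).$$

The index $0$ always qualifies, and each fixed index $m$ qualifies for all large $n$. For such $n$ we have $k\ge m$, and so $\limsup_n\|w_n-z\|\le3\cdot2^{-m}$. Since $m$ is arbitrary, $w_n\to z$. $\square$

*Remark 12.* Case 1 applies in every dimension at least 2 if the queries stay in the span of the answers, since they then lie in $\mathbb Ra$. This is why Theorem 7 does not prescribe the limit. No bound on the variation is asserted in Theorem 11.
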